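# Sharp Actuator Counts for a Delayed Hetero-Dimensional Shoreline–Bathymetry System

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of scalar inputs needed for stabilization is studied for a one-dimensional shoreline equation with input delay, coupled to a damped and unactuated two-dimensional bathymetry. For time-invariant coefficients and an actuator profile that is nonzero almost everywhere, two inputs suffice whenever the bathymetric reaction has no cross-shore variation. Such variation removes the bound. For every $m$, plants with arbitrarily weak coupling are constructed that satisfy the hypotheses of the predictor theorem of Cissé and Boutayeb with $m$ critical modes, and that no controller with fewer than $m$ fixed inputs or $m$ fixed sensors can stabilize. When the shoreline reaction is a nonnegative constant and the shoreline-to-bathymetry coefficient is constant, the worst-case number of inputs at coupling strength $\Lambda$ is $(\ell/\pi)\sqrt{\Lambda/(\epsilon_1\epsilon_2)}+O(1)$, where $\ell$ is the coast length and $\epsilon_1,\epsilon_2$ are the alongshore diffusivities. Under full actuation and short delay, spectral predictor feedback attains this count, even for unknown time-varying couplings. If the coefficients are also time-invariant and uniform along the shore, the worst case has order $\Lambda^{1/4}$.

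## 1. Introduction

Cissé and Boutayeb [1] recently stabilized a parabolic model in which a one-dimensional shoreline, actuated with delay, interacts with a two-dimensional bathymetry. Their predictor feedback acts on the critical shoreline modes and is certified by a small-gain condition. It uses up to one scalar input per critical mode. This count looks wasteful, because the shoreline operator has simple eigenvalues, so that one input stabilizes the uncoupled plant. A single input also stabilizes the hyperbolic (1D, 2D) pair of Krstic [2], under a separation of time scales.

For a time-invariant parabolic system, the least number of inputs is the largest geometric multiplicity of an unstable eigenvalue. This principle goes back to Fattorini [3] and is developed by Badra and Takahashi [4], who apply it to rectangles. Sufficient numbers of actuators are known for nonautonomous equations [5] and for underactuated one-dimensional systems [6]. For the Kuramoto–Sivashinsky equation, double eigenvalues force a second input [7]. These works do not determine the multiplicities that a coupling between different dimensions can produce.

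Large multiplicities have been constructed for self-adjoint operators by joining weakly communicating rooms, following Colin de Verdière [8]; see [9] for recent sharp results in the plane. The use of rooms is borrowed here. Their interactions, however, are cancelled by a different mechanism, which relies on the first-order, non-self-adjoint coupling.

At each point of the coast, the coupling applies a linear functional to a cross-shore profile. If $m$ shoreline shapes generate independent profiles, the force exerted on each shape can be prescribed separately. All $m$ shapes can then be made eigenfunctions with the same eigenvalue.

The contributions are the following. The bathymetric reaction is always bounded above by a negative constant.

- **Two inputs without cross-shore variation.** If the plant is time-invariant, the bathymetric reaction is independent of the cross-shore variable, and the actuator profile is nonzero almost everywhere, two inputs suffice at every coupling strength and delay.

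- **Optimality of the spectral feedback.** For every $m$, every delay and every actuator profile allowed in [1], some plant with arbitrarily weak coupling satisfies the hypotheses of [1] with $m$ critical modes and needs $m$ inputs and $m$ sensors. The lower bound covers nonlinear and time-varying controllers that know the plant.

- **Worst-case count up to an additive constant.** For a constant nonnegative shoreline reaction and a constant shoreline-to-bathymetry coefficient, the count is $(\ell/\pi)\sqrt{\Lambda/(\epsilon_1\epsilon_2)}+O(1)$. The feedback of [1] attains it under full actuation and short delay.

- **An intermediate law.** For time-invariant plants of that class that are uniform along the shore, the worst case has order $\Lambda^{1/4}$.

The examples use reaction coefficients that are bounded but very negative on some sets, as [1] permits.

Section 2 recalls the model and reduces the question to a spectral one. Section 3 proves the bounds, Section 4 evaluates them for the parameters of [1], and Section 5 concludes.

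## 2. Model and Structural Properties

This section fixes the classes of plants and controllers and identifies the spectral quantity that counts the inputs.

### 2.1 Mathematical Model

Let $I=(0,\ell)$ and $\Omega=I\times(0,d)$. The system of [1] is

$$u_t=\epsilon_1u_{xx}+\alpha_1u-\int_0^d\lambda_1v_x\,dy+g(x)U(x,t-D),\tag{1}$$

$$v_t=\epsilon_2v_{xx}+\bar\epsilon_2v_{yy}+\alpha_2v-\lambda_2u_x,\tag{2}$$

with homogeneous Dirichlet conditions for $u$ and homogeneous Neumann conditions for $v$. The diffusivities are positive constants. The functions $g(x)$, $\alpha_1(x,t)$, $\lambda_2(x,t)$, $\alpha_2(x,y,t)$ and $\lambda_1(x,y,t)$ are real and bounded. The state is $\xi=(u,v)\in\mathcal H=L^2(I)\times L^2(\Omega)$, and unlabelled norms are $L^2$ norms.

Throughout,

$$\alpha_2\le-\mu<0.\tag{3}$$

This implies the coercivity hypothesis of [1] with $\mu_v=\min\{\epsilon_2,\bar\epsilon_2,\mu\}$. Set

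$$\Lambda=d\,\|\lambda_1\|_\infty\|\lambda_2\|_\infty,\qquad N(\Lambda)=\frac\ell\pi\sqrt{\frac{\Lambda}{\epsilon_1\epsilon_2}},\qquad \kappa_k=\frac{k\pi}{\ell}.$$

A controller has *$r$ inputs* if $U(t)$ stays in a fixed $r$-dimensional subspace of $L^2(I)$. It has *$r$ sensors* if $U$ is determined causally by $r$ fixed bounded linear functionals of $\xi$. The subspace and the functionals may depend on the plant. The controller *stabilizes* if $\xi(t)\to0$ for every initial state with zero input history.

The design of [1] is needed only when $\alpha_1$ is time-invariant. Let $A_n=\epsilon_1\partial_{xx}+\alpha_1$, and let $P_{\rm cr}$ project onto the span $X_{\rm cr}$ of its eigenfunctions with eigenvalues above a level $-\rho<0$. The feedback is

$$U=K_{\rm cr}P_{\rm cr}Y,\qquad Y(t)=e^{A_nD}u(t)+\int_{t-D}^te^{A_n(t-s)}gU(s)\,ds.\tag{4}$$

It uses at most $\dim X_{\rm cr}$ inputs and $\dim X_{\rm cr}$ sensors. The closed loop is well posed [1, Theorem 6]. With $\mathfrak d=-\int_0^d\lambda_1v_x\,dy$, one has [1, Propositions 5 and 7]

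$$\dot Y=A_nY+gU+e^{A_nD}\mathfrak d,\qquad u(t)=Y(t-D)+\int_{t-D}^te^{A_n(t-s)}\mathfrak d(s)\,ds\quad(t\ge D).\tag{5}$$

Suppose that $A_F=A_n+gK_{\rm cr}P_{\rm cr}$ satisfies $\|e^{A_Ft}\|\le M_Fe^{-\omega_Ft}$. By [1, Theorem 11], the closed loop is exponentially stable if, for some $0<\theta<\min\{\omega_F,\mu_v/2\}$,

$$\frac{\Lambda\,G_{u\mathfrak d}(\theta)}{\sqrt{\mu_v(\mu_v-2\theta)}}<1.\tag{6}$$

Here $G_{u\mathfrak d}(\theta)$ is the bound of [1, Proposition 7] for the weighted gain from $\mathfrak d$ to $u_x$.

### 2.2 Structural Properties

For a time-invariant plant, the generator $\mathcal A$ of (1)–(2) is associated with a form satisfying Gårding's inequality. It generates an analytic semigroup and has compact resolvent. Define

$$\mathfrak m=\max_{\operatorname{Re}s\ge0}\dim\ker(s-\mathcal A).$$

This number does not depend on $g$ or $D$.

For $\operatorname{Re}s\ge0$ and $w\in L^2(I)$, let $R_sw\in H^1(\Omega)$ be the unique solution of the Neumann problem

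$$(s-\alpha_2)v-\epsilon_2v_{xx}-\bar\epsilon_2v_{yy}=-\lambda_2w.$$

The eigenvectors for $s$ are the pairs $(u,R_su')$, where $u\in H^2\cap H_0^1(I)$ is a nonzero solution of

$$\epsilon_1u''+(\alpha_1-s)u=\int_0^d\lambda_1\,\partial_xR_su'\,dy.\tag{7}$$

The first statement is the classical criterion [3, 4], specialized to this plant.

**Proposition 1 (Multiplicity criterion).** *Let the plant be time-invariant. If $r<\mathfrak m$, no controller with $r$ inputs, and none with $r$ sensors, stabilizes it. If $g\ne0$ almost everywhere, then for every $D$ a linear state feedback with $\mathfrak m$ inputs stabilizes it exponentially.*

*Proof.* Let $\operatorname{Re}s\ge0$ and $\dim\ker(s-\mathcal A)>r$. The adjoint eigenspace has the same dimension. For any input shapes $b_1,\dots,b_r$, it contains some $\Psi\ne0$ orthogonal to all $(gb_i,0)$. Then $\langle\xi(t),\Psi\rangle=e^{st}\langle\xi(0),\Psi\rangle$ for every control, which excludes stabilization.

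Similarly, $r$ sensors annihilate some eigenvector $\Phi$, which may be chosen with $\operatorname{Re}\Phi\neq0$. Adding $\operatorname{Re}(e^{st}\Phi)$ to a closed-loop trajectory gives another closed-loop trajectory, and the two cannot both tend to zero.

Now let $g\neq0$ almost everywhere, and let $(p,q)$ solve the adjoint eigenvalue equation with $\operatorname{Re}s\ge0$ and $gp=0$. Then $p=0$, and testing with $(0,q)$ gives $q=0$ by (3). Hence $(p,q)\mapsto gp$ is injective on each of the finitely many unstable adjoint eigenspaces.

For each of these spaces, the Hautus rank condition holds whenever a certain nonzero polynomial in real shapes $b_1,\dots,b_{\mathfrak m}$ does not vanish. One choice of shapes therefore works for all of them. The finite-dimensional unstable part is then controllable, and Artstein's predictor [10] stabilizes it with an exponentially decaying input. The complementary part is exponentially stable. ∎

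The obstruction persists quantitatively near such a plant. Suppose that $s>0$ above and that $\lambda_1$ is changed by at most $\delta$ in $L^\infty$. For a real unit vector $\Psi$, one has $\frac{d}{dt}\langle\xi,\Psi\rangle=s\langle\xi,\Psi\rangle+e$ with $|e|\le\delta\sqrt d\,\|v_x\|$. Every bounded trajectory starting at $\Psi$ thus satisfies $\|v_x\|_{L^2(\Omega\times\mathbb R_+)}\ge\delta^{-1}\sqrt{2s/d}$.

Large multiplicity requires the second space dimension, as the next statement shows.

**Proposition 2 (No cross-shore variation).** *If the plant is time-invariant and $\alpha_2$ is independent of $y$, then $\mathfrak m\le2$.*

*Proof.* By uniqueness, $v=R_su'$ is independent of $y$. Hence $(u,v)$ solves two coupled second-order linear ordinary differential equations with bounded coefficients. Since $u(0)=v'(0)=0$, the solution is determined by $u'(0)$ and $v(0)$. ∎

## 3. Bounds on the Number of Inputs

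This section develops a method for prescribing eigenfunctions and applies it to weak and strong couplings. Alongshore-uniform plants are treated last.

### 3.1 Cross-Shore Moment Construction

Strong absorption is used to imitate Dirichlet walls, through the following standard fact.

**Lemma 3 (Penalization).** *Let $V$ be $H^1$ or $H_0^1$ of a bounded interval or rectangle, let $\mathfrak a$ be a bounded symmetric coercive form on $V$, and let $\Sigma$ be a measurable subset of the domain. Let $G^\tau:L^2\to V$ be the solution operator of the form $\mathfrak a(v,\phi)+\tau\int_\Sigma v\phi$. Let $G^\infty$ be that of $\mathfrak a$ restricted to the functions vanishing on $\Sigma$. Then $G^\tau\to G^\infty$ in $\mathcal L(L^2,V)$ as $\tau\to\infty$.*

*Proof.* Let $f^\tau\rightharpoonup f$ in $L^2$ and $v^\tau=G^\tau f^\tau$. Both $\|v^\tau\|_V$ and $\tau\int_\Sigma|v^\tau|^2$ are bounded, so every weak limit equals $v=G^\infty f$. Moreover,

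$$\mathfrak a(v^\tau,v^\tau)\le\langle f^\tau,v^\tau\rangle\to\langle f,v\rangle=\mathfrak a(v,v),$$

so the convergence is strong. The same argument gives $G^\infty f^\tau\to v$ in $V$, and norm convergence follows. ∎

For $w\in L^2(I)$, let $\tilde w$ be its even $2\ell$-periodic extension. With Neumann conditions on $I$, set

$$Z_\gamma w(x)=\partial_x(\gamma^2-\partial_{xx})^{-1}w(x)=\frac12\int_0^\infty e^{-\gamma r}\,[\tilde w(x+r)-\tilde w(x-r)]\,dr.$$

For $\gamma>0$, the map $Z_\gamma:L^2(I)\to C(\bar I)$ is bounded. Different transverse modes correspond to different values of $\gamma$, and together they distinguish the sources.

**Lemma 4 (Separation of sources).** *Let $w_1,\dots,w_p$ be piecewise entire, with finitely many pieces, and let $0<\gamma_n\to\infty$. Let $S\subset I$ be compact. Suppose that no nontrivial combination of the $\tilde w_j$ is even about a point of $S$. Then, for some $n_0$, the matrix $(Z_{\gamma_n}w_j(x))_{j\le p,\,n\le n_0}$ has rank $p$ at every $x\in S$.*

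*Proof.* Fix $x\in S$ and a nontrivial combination $w$. The bounded function $r\mapsto\tilde w(x+r)-\tilde w(x-r)$ is piecewise entire and not almost everywhere zero. At the left end $r_0$ of its support, it behaves like $c(r-r_0)^k$ with $c\ne0$. Hence

$$Z_\gamma w(x)\sim\tfrac12c\,k!\,\gamma^{-k-1}e^{-\gamma r_0}\qquad(\gamma\to\infty),$$

which is nonzero. The infinite matrix therefore has rank $p$ at $x$, and so does a finite section. Continuity in $x$ and compactness give a common $n_0$. ∎

Since $R_s$ does not depend on $\lambda_1$, equation (7) is linear in $\lambda_1$ and can be solved point by point.

**Lemma 5 (Pointwise moment correction).** *Let $s\ge0$, let $S\subset I$ be compact, and let $w_1,\dots,w_p\in L^2(I)$ and $e_1,\dots,e_n\in L^\infty(0,d)$ be real. Suppose that*

$$M_{jk}(x)=\int_0^d\partial_xR_sw_j(x,y)\,e_k(y)\,dy$$

*satisfies $MM^\top\ge c^2\,\mathrm{Id}$ on $S$, with $c>0$. For every $f\in L^\infty(S;\mathbb R^p)$, there is $\lambda=\sum_kc_k(x)e_k(y)$, vanishing for $x\notin S$, such that*

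$$\int_0^d\lambda\,\partial_xR_sw_j\,dy=f_j\ \text{ on }S,\qquad\|\lambda\|_\infty\le c^{-1}\Big(\sum_k\|e_k\|_\infty^2\Big)^{1/2}\|f\|_\infty.$$

*Proof.* Take $(c_k)=M^\top(MM^\top)^{-1}f$ on $S$. ∎

### 3.2 Optimality under Weak Coupling

The first application lies within the hypotheses of [1]. A sloping bathymetric reaction, however mild, is enough.

**Theorem 6 (Optimality of the feedback rank).** *Let $m\ge1$, $D>0$ and $\delta>0$. Let $g$ be nonzero on a set of positive measure, let $\lambda_2\ne0$ be constant, and let $\alpha_2=\alpha_2(y)\in C^1[0,d]$ satisfy (3) and $\alpha_2'(0)\ne0$. There exist time-invariant coefficients $\alpha_1$ and $\lambda_1$, with $\|\lambda_1\|_\infty<\delta$, such that:*

1. *a feedback (4) with $\dim X_{\rm cr}=m$ satisfies the small-gain condition (6);*
2. *$\mathfrak m=m$, so no controller with fewer inputs or fewer sensors stabilizes the plant.*

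*Proof.* *Step 1: the shoreline.* Choose disjoint closed intervals $J_1,\dots,J_m\subset I$ of a common length $h$, centred at density points of $\{g\ne0\}$. Put

$$\sigma=\epsilon_1\pi^2/h^2,\qquad\alpha_1=2\sigma-\tau\mathbf 1_{I\setminus\bigcup J_i}.$$

Let $\chi_i$ be the normalized positive Dirichlet ground state of $J_i$, extended by zero, and let $\sigma_1>\sigma_2>\cdots$ be the eigenvalues of $A_n$.

By Lemma 3, $(3\sigma-A_n)^{-1}$ converges in $\mathcal L(L^2,H_0^1)$ to the corresponding Dirichlet resolvent on $\bigcup J_i$. Thus $\sigma_j\to\sigma$ for $j\le m$, and $\sigma_{m+1}\to-2\sigma$. The eigenvalues decrease strictly with $\tau$, because no eigenfunction vanishes on an interval. In particular, $\sigma_m>\sigma$.

Take $\rho=\sigma$. For large $\tau$, the space $X_{\rm cr}$ has dimension $m$, and $P_{\rm cr}$ converges in norm to the projection onto $\operatorname{span}\{\chi_i\}$.

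*Step 2: independent profiles.* Let $(\nu_n,e_n)$ be the Neumann eigenpairs of $\mathcal T=-\bar\epsilon_2\partial_{yy}-\alpha_2$, and put $\beta_n=\int_0^de_n$. Infinitely many $\beta_n$ are nonzero. Otherwise $1\in D(\mathcal T^2)$, so $\alpha_2=-\mathcal T1\in D(\mathcal T)$, which contradicts $\alpha_2'(0)\neq0$. Separation of variables gives

$$\int_0^d\partial_xR_\sigma w\;e_n\,dy=-\frac{\lambda_2\beta_n}{\epsilon_2}Z_{\gamma_n}w,\qquad\gamma_n^2=\frac{\sigma+\nu_n}{\epsilon_2}.\tag{8}$$

Choose $x_i$ in the interior of $J_i$ with $x_i/\ell$ irrational. Let $w$ be a combination of the $\chi_j'$. If $\tilde w$ is even about $x_i$, it has the incommensurable periods $2x_i$ and $2\ell$. It is then constant, and hence zero.

By Lemma 4 and continuity, finitely many $e_n$ give a moment matrix of rank $m$ for $\chi_1',\dots,\chi_m'$ on $S=\bigcup S_i$. Here $S_i$ is a small closed interval around $x_i$, interior to $J_i$.

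*Step 3: merging the eigenvalues.* Let $E=\operatorname{span}\{\mathbf 1_{S_i}\}$ and $W=(A_n-\sigma)^{-1}E$, a space of dimension $m$. The matrix $(\langle\mathbf 1_{S_i},\chi_j\rangle)$ is diagonal and positive. Hence $\|P_{\rm cr}f\|\ge c\|f\|$ on $E$, uniformly for large $\tau$. For $u\in W$ and $f=(A_n-\sigma)u$, it follows that

$$\|f\|_\infty\le C\|P_{\rm cr}f\|\le C(\sigma_1-\sigma)\|u\|.$$

Let $u_1,\dots,u_m$ be an orthonormal basis of $W$, and set $f_j=(A_n-\sigma)u_j$. Then $f_j\to0$ uniformly, and $u_j=(3\sigma-A_n)^{-1}(2\sigma u_j-f_j)$. By Step 1, along a subsequence the $u_j$ converge in $H_0^1$ to an orthonormal basis of $\operatorname{span}\{\chi_i\}$.

By (8), the moment matrices of $u_1',\dots,u_m'$ converge uniformly on $S$ to a continuous matrix of rank $m$. Lemma 5 provides $\lambda_1$, with $\|\lambda_1\|_\infty\to0$, such that every $u_j$ satisfies (7) on $S$ for $s=\sigma$. Outside $S$, both sides of (7) vanish. Thus $\mathfrak m\ge m$.

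*Step 4: the small-gain condition.* Let $B_{\rm cr}=P_{\rm cr}g$. Since $\int g^2\chi_i^2>0$ for every $i$, the operator $B_{\rm cr}B_{\rm cr}^*$ is uniformly positive on $X_{\rm cr}$ for large $\tau$. The gain

$$K_{\rm cr}=-3\sigma B_{\rm cr}^*(B_{\rm cr}B_{\rm cr}^*)^{-1}$$

is therefore uniformly bounded. It gives the critical closed-loop operator $A_n|_{X_{\rm cr}}-3\sigma\le-\sigma$. Since $A_F$ is block triangular, $\|e^{A_Ft}\|\le M_Fe^{-\sigma t/2}$ with $M_F$ independent of $\tau$.

The inequality $\alpha_1\le2\sigma$ also gives, uniformly in $\tau$,

$$\|e^{A_nt}\|\le e^{2\sigma t},\qquad\|\partial_xe^{A_nt}\|\le\frac{e^{2\sigma t}}{\sqrt{\epsilon_1t}},\qquad\langle A_F\phi,\phi\rangle\le-\epsilon_1\|\phi'\|^2+C\|\phi\|^2.$$

These are the only bounds on $A_n$ and $A_F$ that enter $G_{u\mathfrak d}(\theta)$ in [1, Proposition 7]. That gain stays bounded for fixed $\theta$, while $\Lambda\to0$. Hence (6) holds for large $\tau$ in the subsequence. The feedback then stabilizes with $m$ inputs, and Proposition 1 gives $\mathfrak m\le m$. ∎

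### 3.3 Sharp Count under Strong Coupling

The shoreline reaction is now fixed at $\alpha_1\equiv a\ge0$. Define

$$q_m=\epsilon_2\kappa_m^2+\mu+a,\qquad\vartheta_m=d\sqrt{q_m/\bar\epsilon_2},$$

$$\Lambda_m^-=\frac{(\epsilon_1\kappa_m^2-a)(\epsilon_2\kappa_m^2+\mu)}{\kappa_m^2},\qquad\Lambda_m^+=\frac{\epsilon_1q_m}{1-\vartheta_m^{-1}\tanh\vartheta_m}.$$

The lower bound divides the bathymetry into rooms, each carrying one neutral shape. A thin channel along the whole coast is used to cancel the leakage between rooms.

**Proposition 7 (Multiplicity from rooms and a channel).** *Let $m\ge1$, let $\lambda_2\ne0$ be constant, and let $\Lambda_0>\Lambda_m^+$. There exist time-invariant coefficients $\alpha_2\le-\mu$ and $\lambda_1$, with $\Lambda<\Lambda_0$, such that $\dim\ker(a-\mathcal A)\ge m$.*

*Proof.* *Step 1: geometry and sources.* Put $h=\ell/m$. For small $b>0$, let $k=\pi/(h-b)$ and

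$$J_j=\{x\in I:\ |x-jh|<(h-b)/2\},\qquad j=0,\dots,m.$$

The rooms are $J_j\times(2b,d)$, and the channel is $I\times(0,b)$. Let $\Sigma$ be the rest of $\Omega$, and set $\alpha_2=-\mu-\tau\mathbf 1_\Sigma$.

Write $\phi_j(x)=\cos k(x-jh)$. For small $\eta>0$, define

$$w_j=\big(\min\{\phi_j,1-\eta\}-\eta\big)_+\ \text{ on }J_j,\qquad w_j=0\ \text{ elsewhere}.$$

Almost everywhere, $w_j'=\phi_j'$ on $S_j=\{x\in J_j:\eta\le\phi_j\le1-\eta\}$ and $w_j'=0$ outside $S_j$. Moreover,

$$|w_j-\phi_j|\le2\eta\ \text{ on }J_j,\qquad|\phi_j'|\ge k\sqrt\eta\ \text{ on }S_j.\tag{9}$$

The compact set $S=\bigcup S_j$ contains no multiple of $h/2$.

*Step 2: the limit of opaque walls.* By Lemma 3, $v_j^\tau=R_aw_j$ converges in $H^1(\Omega)$ to a function $v_j$. This limit solves separate problems in the rooms and in the channel, with Dirichlet conditions on the sides adjacent to $\Sigma$. It vanishes in every room except the $j$th.

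A stronger convergence is needed on $S$. Take $\chi\in C_c^\infty(\bigcup J_j)$ equal to one near $S$. Over $\bigcup J_j$, the coefficient $\alpha_2$ does not depend on $x$. Hence $V=\partial_xv_j^\tau$ solves there the same equation as $v_j^\tau$, with source $-\lambda_2w_j'$.

Test this equation with $\chi^2V$, using difference quotients, and discard the nonnegative potential term. This gives $\|\chi V_x\|\le C(\|V\|+\|w_j'\|)$, uniformly in $\tau$. Thus $\chi\partial_xv_j^\tau$ is bounded in $H_0^1(I;L^2(0,d))$ and converges in $L^2(\Omega)$. By interpolation,

$$\partial_xv_j^\tau\to\partial_xv_j\quad\text{in }C(S;L^2(0,d)).\tag{10}$$

*Step 3: the coupling in the rooms.* With $\phi_j$ in place of $w_j$, the solution in the $j$th room is $-\lambda_2\phi_j(x)\psi(y)$, where

$$q\psi-\bar\epsilon_2\psi''=1,\qquad\psi(2b)=\psi'(d)=0,\qquad q=\epsilon_2k^2+\mu+a.$$

Direct integration gives

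$$\Theta:=\int_{2b}^d\psi\,dy=\frac{d-2b}{q}\Big(1-\frac{\tanh\vartheta}{\vartheta}\Big),\qquad\vartheta=(d-2b)\sqrt{q/\bar\epsilon_2}.$$

To estimate the effect of $w_j-\phi_j$, expand in the transverse eigenfunctions of the room. The squares of their integrals sum to $d-2b$. In each mode, $z=(\gamma^2-\partial_{xx})^{-1}f$ satisfies $\|z''\|\le\|f\|$, and $z'$ vanishes somewhere in $\bar J_j$. Hence $\|z'\|_\infty\le\sqrt h\,\|f\|$, uniformly in the mode. By (9),

$$\int_{2b}^d\partial_xv_j\,dy=-\lambda_2\Theta\phi_j'+O(\eta)=-\lambda_2\Theta\,w_j'\,\big(1+O(\sqrt\eta)\big)\quad\text{on }S_j.$$

Define $\lambda^0$ on $S_j$ as $\epsilon_1w_j'$ divided by this integral. Then

$$d\,|\lambda_2|\,\|\lambda^0\|_\infty=\frac{\epsilon_1d}{\Theta}\big(1+O(\sqrt\eta)\big).$$

Since $\epsilon_1d/\Theta\to\Lambda_m^+$ as $b\to0$, first $b$ and then $\eta$ can be fixed so that this quantity is below $\Lambda_0$. By (10), the defects

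$$f_j^\tau=\epsilon_1w_j'-\lambda^0\int_{2b}^d\partial_xv_j^\tau\,dy,\qquad j=0,\dots,m,$$

tend to zero uniformly on all of $S$.

*Step 4: exact cancellation in the channel.* Let $e_n(y)=\cos\big((n+\frac12)\pi y/b\big)\mathbf 1_{(0,b)}(y)$. As in (8), the moment $\int\partial_xv_j\,e_n\,dy$ equals $Z_{\gamma_n}w_j$ times a nonzero factor independent of $j$, where $\gamma_n\to\infty$.

The support of a nontrivial combination of the $\tilde w_j$ is a union of disjoint intervals centred at multiples of $h$. A reflection preserving this support sends centres to centres, so its fixed point is a multiple of $h/2$. No such point lies in $S$.

Lemma 4 therefore gives a finite moment matrix of rank $m+1$ on $S$. By (10), it remains uniformly nondegenerate for large finite $\tau$. Lemma 5 provides $\lambda^{\rm c}$, supported in $S\times[0,b]$, such that $\int\lambda^{\rm c}\partial_xv_j^\tau\,dy=f_j^\tau$ on $S$ and $\|\lambda^{\rm c}\|_\infty\to0$.

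Set $\lambda_1=\lambda^0\mathbf 1_{S\times(2b,d)}+\lambda^{\rm c}$. For large $\tau$, one has $\Lambda<\Lambda_0$ and

$$\epsilon_1w_j'=\int_0^d\lambda_1\,\partial_xR_aw_j\,dy\quad\text{a.e. on }I,\qquad j=0,\dots,m.$$

The combinations $w$ of $w_0,\dots,w_m$ with zero mean form a space of dimension $m$. For each of them, $u(x)=\int_0^xw$ belongs to $H^2\cap H_0^1$ and solves (7) with $s=a$. ∎

The matching upper bound refines the small-gain argument by using the spectral gap in both equations.

**Proposition 8 (Stabilization with $m-1$ modes).** *Suppose that $\epsilon_1\kappa_m^2>a$, $\epsilon_2\kappa_m^2\ge\mu$ and $\Lambda_0<\Lambda_m^-$. Let $P$ project onto the first $m-1$ sine modes.*

1. *Let $g\equiv1$ and $\alpha_1\equiv a$. There exist $\beta,D_0,\theta>0$ such that, for $0<D\le D_0$, the feedback $U=-\beta PY$ stabilizes at rate $\theta$ every plant, possibly time-varying, with $\lambda_2$ independent of $x$ and $\Lambda\le\Lambda_0$.*
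2. *Every time-invariant plant with $\alpha_1(x)\le a$, arbitrary $\lambda_2(x)$ and $\Lambda\le\Lambda_0$ has $\mathfrak m\le2m-1$.*

*Proof.* Write $\kappa=\kappa_m$, $Q=\mathrm{Id}-P$ and $L_i=\|\lambda_i\|_\infty$. Let $v^\sharp$ be the part of $v$ carried by the modes $\cos\kappa_kx$ with $k\ge m$. Then $\|v^\sharp\|\le\min\{\|v\|,\|v_x\|/\kappa\}$.

For $0<\mu'\le\mu$, put $c=(\epsilon_2\kappa^2+\mu')/2\ge\mu'$. Young's inequality and the splitting $c=(c-\mu')+\mu'$ give, for every number $f\ge0$,

$$f\|v^\sharp\|\le\frac{f^2}{4c}+\Big(\epsilon_2-\frac c{\kappa^2}\Big)\|v_x\|^2+\mu'\|v\|^2.\tag{11}$$

*Part 1.* Let $\|f\|_\theta^2=\int_0^Te^{2\theta t}\|f\|^2dt$. Let $C_0$ denote quantities bounded by a multiple of the norm of the initial state and input history, independently of $T$.

The modes $k\ge m$ receive no feedback. For $0<\theta<\epsilon_1\kappa^2-a$, the ratio $\kappa_k/(\epsilon_1\kappa_k^2-a-\theta)$ decreases with $k\geq m$. Young's convolution inequality in each mode therefore gives

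$$\|(Qu)_x\|_\theta\le C_0+\frac{\kappa}{\epsilon_1\kappa^2-a-\theta}\|\mathfrak d\|_\theta.$$

By (5), $PY$ evolves with generator $A_n-\beta\le a-\beta$. For $\beta>a+\theta$, the second identity in (5), together with variation of constants on $(0,D)$, gives

$$\|(Pu)_x\|_\theta\le C_0+G\|\mathfrak d\|_\theta,\qquad G=\kappa e^{(a+\theta)D}\Big(\frac1{\beta-a-\theta}+D\Big).$$

Since $\lambda_2$ is independent of $x$, testing (2) with $v$ yields

$$\tfrac12\tfrac d{dt}\|v\|^2+\epsilon_2\|v_x\|^2+\mu\|v\|^2\le\sqrt d\,L_2\big(\|(Qu)_x\|\,\|v^\sharp\|+\|(Pu)_x\|\,\|v\|\big).$$

For $\mu'<\mu$, inequality (11) then gives

$$\tfrac12\tfrac d{dt}\|v\|^2+\frac{\mu-\mu'}2\|v\|^2+\frac c{\kappa^2}\|v_x\|^2\le dL_2^2\Big(\frac{\|(Qu)_x\|^2}{4c}+\frac{\|(Pu)_x\|^2}{2(\mu-\mu')}\Big).\tag{12}$$

Take $\theta\le(\mu-\mu')/2$, multiply (12) by $e^{2\theta t}$ and integrate. Combining the result with $\|\mathfrak d\|\le\sqrt d\,L_1\|v_x\|$ and the two shoreline estimates gives

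$$\|\mathfrak d\|_\theta\le C_0+\Lambda_0\Big[\frac{\kappa^2}{(\epsilon_2\kappa^2+\mu')(\epsilon_1\kappa^2-a-\theta)}+\frac{\kappa G}{\sqrt{2c(\mu-\mu')}}\Big]\|\mathfrak d\|_\theta.$$

Choose $\mu'$ close to $\mu$, then $\theta$ small, then $\beta$ large and $D_0$ small. The coefficient of $\|\mathfrak d\|_\theta$ on the right becomes less than one. Hence $\|\mathfrak d\|_\theta$ and $\|u_x\|_\theta$ are bounded by $C_0$, uniformly in $T$.

Inequality (12) now gives $\|v(t)\|\le C_0e^{-\theta t}$. The Cauchy–Schwarz inequality in the variation-of-constants formulas gives the same bound for $Qu$, $PY$, $U$ and $Pu$.

*Part 2.* Suppose that an eigenspace with $\operatorname{Re}s\ge0$ has dimension at least $2m$. It contains an eigenvector with $Pu=0$ and with $\lambda_2u'$ orthogonal to $\cos\kappa_kx$ for $0\le k<m$, since these are $2m-1$ conditions.

Testing (7) with $u$ and using $\|u\|\le\|u'\|/\kappa$ gives

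$$\|u'\|\le\frac{\kappa\sqrt d\,L_1}{\epsilon_1\kappa^2-a}\|v_x\|.$$

Testing the equation for $v$ and using (11) with $\mu'=\mu$ gives

$$\|v_x\|\le\frac{\kappa\sqrt d\,L_2}{\epsilon_2\kappa^2+\mu}\|u'\|.$$

Since $u\neq0$, these inequalities force $\Lambda\ge\Lambda_m^-$, a contradiction. ∎

Let $\mathfrak m^*(\Lambda_0)$ be the largest value of $\mathfrak m$ over time-invariant plants with $\alpha_1\equiv a$, constant $\lambda_2$, $\alpha_2\le-\mu$ and $\Lambda\le\Lambda_0$. By Proposition 1, this is the worst-case number of inputs for every delay, provided that $g\neq0$ almost everywhere.

**Theorem 9 (Worst-case number of inputs).** *Fix $\ell$, $d$, the diffusivities, $a\ge0$ and $\mu>0$. Then*

$$\mathfrak m^*(\Lambda_0)=\frac\ell\pi\sqrt{\frac{\Lambda_0}{\epsilon_1\epsilon_2}}+O(1)\qquad(\Lambda_0\to\infty).$$

*More precisely, $\mathfrak m^*(\Lambda_0)\ge m$ if $\Lambda_0>\Lambda_m^+$, and $\mathfrak m^*(\Lambda_0)\le m-1$ under the hypotheses of Proposition 8. If arbitrary $\alpha_1(x)\le a$ and $\lambda_2(x)$ are allowed, the worst case lies between $N(\Lambda_0)-O(1)$ and $2N(\Lambda_0)+O(1)$.*

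*Proof.* The lower bound is Proposition 7. Since $\mathfrak m$ does not depend on $g$ or $D$, the upper bound follows from Proposition 1 and Part 1 of Proposition 8. Part 2 covers the larger class. Finally, $\vartheta_m$ has order $m$, so $\Lambda_m^\pm=\epsilon_1\epsilon_2\kappa_m^2(1+O(1/m))$ and $N(\Lambda_m^\pm)=m+O(1)$. ∎

For $a=0$, the ratio $\Lambda_m^+/\Lambda_m^-$ tends to one as $d\to\infty$. The threshold $\epsilon_1(\epsilon_2\kappa_m^2+\mu)$ in Proposition 8 is then the best one independent of $d$, for any controller with $m-1$ inputs.

### 3.4 Alongshore-Uniform Coefficients

The rooms of Proposition 7 require alongshore variation. Without it, the question becomes one of rational interpolation. The upper bound below uses a fraction of Chebyshev–Markov type, a classical tool in rational approximation [11].

**Theorem 10 (Fourth-root law).** *Let $\alpha_1\equiv a\ge0$, let $\lambda_2$ be constant, and let $\alpha_2\le-\mu$ and $\lambda_1$ depend only on $y$. Then*

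$$\mathfrak m\le\max\{1,\sqrt{2N(\Lambda)}\}.$$

*Conversely, put $A_0=2\epsilon_2\kappa_1^2+a+\mu+64\pi^2\bar\epsilon_2/d^2$. For every $m\geq1$ and $\Lambda_0>8\pi\epsilon_1A_0m^4$, some plant of this form has $\Lambda<\Lambda_0$ and $\mathfrak m\ge m$.*

*Proof.* Equation (7) is diagonal in the sine basis. With $\mathcal T=-\bar\epsilon_2\partial_{yy}-\alpha_2\geq\mu$ and $\zeta_k=\epsilon_2\kappa_k^2$, the multiplicity of $s$ is the number of indices $k\ge1$ such that

$$\epsilon_1+\frac{\epsilon_2(s-a)}{\zeta_k}+\lambda_2\int_0^d\lambda_1\,(s+\zeta_k+\mathcal T)^{-1}1\,dy=0.\tag{13}$$

*Upper bound.* Suppose that (13) holds for $k_1<\dots<k_m$, with $m\ge2$ and $\operatorname{Re}s\ge0$. Put $z_j=s+\zeta_{k_j}$ and $\omega_j=\sqrt{z_j}$, so that $\operatorname{Re}\omega_j\ge\sqrt{\epsilon_2}\,\kappa_j$. Define

$$\mathcal B(p)=\prod_{j=2}^m\frac{p+i\bar\omega_j}{p-i\omega_j},\qquad F(t)=\Big(1-\frac{\mathcal B(\sqrt t)+\mathcal B(-\sqrt t)}2\Big)\frac{t+s}{t+z_1}.$$

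The function $F$ is rational, vanishes at infinity, and has at most simple poles, located at the $-z_j$. Thus $F(t)=\sum_jr_j/(t+z_j)$.

Since $|\mathcal B|=1$ on the real line and $|t+s|\le|t+z_1|$ for $t\ge0$, one has $|F|\le2$ on $[0,\infty)$. The identity $F(-s)=0$ reads $\sum_jr_j/\zeta_{k_j}=0$. With $\varsigma=2\sum_{j\ge2}\operatorname{Re}\omega_j$, expansion at infinity gives

$$\mathcal B(p)=1+\frac{i\varsigma}p-\frac{\varsigma^2/2+i\sum_{j\ge2}\operatorname{Im}z_j}{p^2}+O(p^{-3}),$$

and hence $\operatorname{Re}\sum_jr_j=\varsigma^2/2$.

Multiply the equations (13) by $r_j$ and add them. The spectral theorem gives

$$\frac{\epsilon_1\varsigma^2}2\le\Big|\lambda_2\int_0^d\lambda_1F(\mathcal T)1\,dy\Big|\le2\Lambda.$$

Therefore $N(\Lambda)\ge\sum_{j=2}^mj\ge m^2/2$.

*Lower bound.* Put $t_j=A_0m^4/j^2$ for $1\le j\le m$, and write

$$\prod_{k=1}^m\frac{\zeta-\zeta_k}{\zeta+t_k}=1+\sum_{j=1}^m\frac{c_j}{\zeta+t_j},\qquad|c_j|=t_j\,\frac{\prod_k(1+\zeta_k/t_j)}{\prod_{i\ne j}|1-j^2/i^2|}.\tag{14}$$

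Since $A_0\ge2\zeta_1$, the numerator of the last fraction is at most $e^{j^2/(2m)}$. Its denominator is

$$\frac{(m-j)!\,(m+j)!}{2\,(m!)^2}\ge\frac12\Big(1+\frac jm\Big)^j\ge\frac12\,2^{j^2/m}.$$

Hence $|c_j|\le2t_j$.

Choose separated layers $(y_j,y_j+d_j)$ inside $(0,d)$, with $d_j=\frac d8(j/m^2+1/j^2)$. Their total width is less than $d/2$. On the $j$th layer, set

$$\alpha_2=a-t_j+\bar\epsilon_2\pi^2/d_j^2.$$

This is at most $-\mu$, by the choice of $A_0$ and the bound $d_j\ge dj/(8m^2)$. Outside the layers, set $\alpha_2=-\mu-\tau$.

Let $e_j=\sin(\pi(y-y_j)/d_j)$ on the $j$th layer and $e_j=0$ elsewhere. Fix any $\lambda_2\ne0$ and seek $\lambda_1=\sum_jp_je_j$. For $s=a$, the equations (13) with $k\le m$ form a square linear system for $(p_j)$. By Lemma 3, as $\tau\to\infty$,

$$\int_0^de_j\,(a+\zeta_k+\mathcal T)^{-1}1\,dy\to\frac{2d_j/\pi}{\zeta_k+t_j}.$$

The limit is a Cauchy matrix times a positive diagonal matrix, so it is invertible. By (14), the limiting solution is $\lambda_2p_j=\pi\epsilon_1c_j/(2d_j)$. Since $d_j\ge d/(8j^2)$, it satisfies $d|\lambda_2p_j|\le8\pi\epsilon_1A_0m^4$. For large finite $\tau$, the system therefore has a solution with $\Lambda<\Lambda_0$. ∎

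## 4. Numerical Illustration

The bounds are explicit and can be evaluated without simulation. The example of [1] has

$$\ell=200,\quad d=100,\quad\epsilon_1=3\times10^{-3},\quad\epsilon_2=\bar\epsilon_2=4\times10^{-2}.$$

Its nominal reaction is $a=1.5\times10^{-5}$, which gives four unstable shoreline modes. It satisfies (3) with $\mu=7.2\times10^{-4}$, and its coupling strength is just below $\Lambda_0=0.095$.

For these values, $\Lambda_{1790}^+\approx0.09491$ and $\Lambda_{1792}^-\approx0.09508$. For time-invariant plants with $\alpha_1\equiv a$, constant $\lambda_2$, $\Lambda\le\Lambda_0$ and $g\neq0$ almost everywhere, the results give the following counts.

| Class of plants | Worst-case number of inputs | Result |
|---|---|---|
| $\alpha_2$ independent of $y$ | at most 2 | Proposition 2 |
| $\alpha_2,\lambda_1$ independent of $x$ | at most 59 | Theorem 10 |
| arbitrary $\alpha_2(x,y)\le-\mu$ and $\lambda_1(x,y)$ | 1790 or 1791 | Theorem 9 |

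These are worst cases over plants with the same coupling bound. They make no claim about the particular coefficients simulated in [1].

## 5. Conclusion

The use of one input per critical mode in [1] cannot be improved over the class of plants treated there, even for arbitrarily weak coupling. The obstruction comes from the cross-shore dimension, which lets the coupling act independently on many shoreline shapes. For a constant nonnegative shoreline reaction and constant $\lambda_2$, the worst-case number of inputs has been determined up to an additive constant. Spectral predictor feedback attains it under full actuation and short delay. Alongshore uniformity lowers its growth from $\Lambda^{1/2}$ to $\Lambda^{1/4}$.

The leading constants remain open for nonconstant $\lambda_2$ and for alongshore-uniform plants. Moving actuators, and classes with a prescribed bound on $\|\alpha_2\|_\infty$, are not covered by the worst-case counts.
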